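\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eS}{\epsilon_{\operatorname{SVM}}}
\newcommand{\eR}{\epsilon_{\operatorname{RL}}}
\newcommand{\eM}{\epsilon_{\operatorname{ME}}}
\newcommand{\Co}{\operatorname{Co}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Accuracy Threshold of the SVM Solver\\ in Apprenticeship Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-margin algorithm of Abbeel and Ng (ICML'04) learns from an expert by alternating between a support vector machine (SVM) and a planner. In its quantum version, due to Ambainis and Lim, the SVM is solved only up to an additive error $\eS$. We determine what this error costs. Let $\epsilon$ be the target error, $k$ the number of features, and $D$ a bound on the distance between the feature expectations of the expert and of any policy. We prove a sharp threshold at $\eS=\epsilon(1-\sqrt{1-\epsilon^2/D^2})\approx\epsilon^3/(2D^2)$. Below it, the worst-case number of iterations is bounded independently of $k$, and we compute its maximum exactly. Above it, this number is exponential in $k$. For every fixed $k\geq3$, we show that it is $\Theta\big((D^2\eS/\epsilon^3)^{(k-2)/4}\big)$ once $\eS\leq\epsilon/3$ exceeds the threshold by a polylogarithmic factor. In particular, the cubic accuracy behind the factor $\epsilon^{-24}$ in the quantum running time cannot be relaxed while the solver is treated as a black box.
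\end{abstract}

\section{Introduction}
For many sequential tasks it is easier to demonstrate good behaviour than to write down a reward function. Apprenticeship learning turns demonstrations into a policy that does nearly as well as the demonstrator on every reward in a given class. The max-margin algorithm of \citet{AN} repeatedly finds the reward on which the expert is furthest ahead of all policies tried so far, and then plans for that reward. Finding the reward is an SVM problem.

Sublinear classical and quantum SVM solvers \citep{CHW,LCW} can speed up this step, but they are approximate, and accuracy is expensive. The running time bound of the quantum solver grows as $\eS^{-8}$. \citet{AL} built classical and quantum apprenticeship learning algorithms on these solvers, and two accuracies appear in their work. Their pseudocode calls the solver with error $\epsilon/3$. Their running times are computed with error of order $(1-\gamma)^2\epsilon^3$, where $\gamma$ is the discount factor, and this produces the factor $(1-\gamma)^{-16}\epsilon^{-24}$ in their quantum bound.

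This leads us to ask: how accurate does the SVM solver have to be, and how many iterations does a less accurate solver cost? In this work, we answer both questions.

\subsection{Markov decision processes and the max-margin algorithm}
Consider a finite Markov decision process (MDP) with discount factor $\gamma\in[0,1)$, an initial state distribution, and features $\phi(s,a)\in[0,1]^k$ satisfying $\|\phi(s,a)\|_2\leq1$. The feature expectation of a policy $\pi$ is
\[
\mu(\pi)=\mathbb E\Big[\sum_{h\geq0}\gamma^h\phi\big(s^{(h)},a^{(h)}\big)\,\Big|\,\pi\Big].
\]
The value of $\pi$ for the reward $w\cdot\phi$ is $w\cdot\mu(\pi)$. Given an expert with feature expectation $\mu_E=\mu(\pi_E)$, the goal is a mixture of policies whose feature expectation is within Euclidean distance $\epsilon$ of $\mu_E$.

Suppose that policies with feature expectations $\mu^{(0)},\dots,\mu^{(i-1)}$ have been found. The SVM problem is
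\[
\max_{\|w\|_2\leq1}\ \min_{j<i}\ w\cdot\big(\mu_E-\mu^{(j)}\big).
\]
Its value, the \emph{margin}, is the distance from $\mu_E$ to the convex hull of the $\mu^{(j)}$. It is therefore the error of the best available mixture. A solver has error $\eS$ if it returns a feasible $w$ whose objective value is within $\eS$ of the margin.

\subsection{Our work}
We determine the worst-case number of iterations until the margin is at most $\epsilon$. The worst case is over MDPs and over all answers that the guarantees of the subroutines allow. Let $D$ bound the distances $\|\mu_E-\mu(\pi)\|_2$, let $\epsilon\leq D/4$, and put
\[
\eS^*=\epsilon\Big(1-\sqrt{1-\epsilon^2/D^2}\Big),\qquad \Delta=\frac{D^2\eS}{\epsilon^3}.
\]

Our first result is that $\eS^*$ is a sharp threshold when the other subroutines are exact. Below it, an explicit scalar recurrence gives the exact worst case over all dimensions. Above it, by however little, the margin can stay constant for exponentially many iterations in $k$. The cubic accuracy in the analysis of \citet{AL} is on the safe side of the threshold, and it cannot be relaxed by a factor of $40$. With error $\epsilon/3$, the solver's guarantee implies no iteration bound polynomial in $k$.

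Our second result gives the cost of being above the threshold for fixed $k\geq3$. Once $\Delta\geq\log^{16(k+1)}(D/\epsilon)$, the worst case is $\Theta_k(\Delta^{(k-2)/4})$, with no logarithmic gap. The upper bound also allows planning and estimation errors of order $\epsilon$. For example, if $D=1$ and $\eS=\epsilon^a/3$ with $1\leq a<3$, then as $\epsilon\to0$ the worst case is of order
\[
\epsilon^{-(3-a)(k-2)/4}.
\]
Table~\ref{tab} collects these bounds.

\begin{table}[h]
\centering
\caption{Summary of results, for $\eS\leq\epsilon/3$.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Solver error & Features & Worst-case iterations & \\
\midrule
$\eS<\eS^*$ & maximum over $k$ & $\Theta\Big(\dfrac{D^2}{\epsilon^2(1-\eS/\eS^*)}\Big)$ & Theorem~\ref{thm:threshold}\\[8pt]
$\eS>\eS^*$ & $k\to\infty$ & $\exp(\Omega(k))$ & Theorem~\ref{thm:threshold}\\[3pt]
$\Delta\geq\log^{16(k+1)}(D/\epsilon)$ & fixed $k\geq3$ & $\Theta_k\big(\Delta^{(k-2)/4}\big)$ & Theorem~\ref{thm:fixed}\\
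\bottomrule
\end{tabular}
\end{table}

The exponent has a geometric explanation. Take $D=1$. An inexact solver may tilt the optimal reward vector by an angle of about $\sqrt{\eS/\epsilon}$. Once this angle exceeds $\epsilon$, the planner can answer each tilt with a policy that does nothing to reduce the margin. The number of essentially different tilts is the size of a spherical code, about $\Delta^{(k-2)/4}$. The harder part is to show that repeating this at different places and scales gains only a constant factor.

Section~\ref{sec:prelim} fixes notation and the model, and discusses related work. Section~\ref{sec:threshold} proves the threshold and applies it to the quantum algorithm. Section~\ref{sec:fixed} proves the tight bound above the threshold, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $v(l)$ for the $l$-th entry of $v$, and $\Co$ for the convex hull. An \emph{interval} is a nonempty set of consecutive integers. The \emph{width} of a finite set in the direction of a unit vector $u$ is the difference between the largest and smallest values of $u\cdot y$ on the set. Logarithms are to base $2$. A subscript on $O$ or $\Theta$ lists the parameters on which the constant may depend.

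\subsection{Computational model}\label{sec:model}
Algorithm~\ref{alg} is the max-margin algorithm with approximate subroutines. Only their guarantees are used, so they may be classical or quantum. For randomized subroutines, we condition on all calls succeeding.

\begin{algorithm}[h]
\caption{Max-margin apprenticeship learning with approximate subroutines}\label{alg}
\begin{algorithmic}[1]
\Require Initial policy $\pi^{(0)}$ and errors $\eS,\eR,\eM$.
\State Compute estimates $\hat\mu_E$ of $\mu_E$ and $\hat\mu^{(0)}$ of $\mu(\pi^{(0)})$ with Euclidean error $\eM$.
\For{$i=1,2,\dots$}
\State Run the SVM solver with error $\eS$ on $\{\hat\mu_E-\hat\mu^{(j)}\}_{j<i}$ to get $w_i$.
\State Compute an $\eR$-optimal policy $\pi^{(i)}$ for the reward $w_i\cdot\phi$.
\State Compute an estimate $\hat\mu^{(i)}$ of $\mu(\pi^{(i)})$ with Euclidean error $\eM$.
\EndFor
\end{algorithmic}
\end{algorithm}

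We count the iterations in which the margin of the SVM problem exceeds $\epsilon$. During these iterations no mixture of the estimates is within $\epsilon$ of $\hat\mu_E$. The observable stopping test $\min_{j<i}w_i\cdot(\hat\mu_E-\hat\mu^{(j)})\leq\epsilon$ succeeds at the latest in the next iteration.

Let $D$ bound the norms of the vectors $x_j=\hat\mu_E-\hat\mu^{(j)}$. Except in Corollary~\ref{cor}, we measure all lengths in units of $D$. We write $\sigma=\eS$ and $\eta=\eR+2\eM$, so that $\Delta=\sigma/\epsilon^3$, and we assume
\[
0<\epsilon\leq1/4,\qquad 0\leq\sigma\leq\epsilon/3,\qquad 0\leq\eta\leq\epsilon/3.
\]
Let $p_i$ be the point of least norm in $\Co\{x_0,\dots,x_{i-1}\}$. The margin is $t_i=\|p_i\|$, which is nonincreasing in $i$. The exact SVM solution is $q_i=p_i/t_i$.

A \emph{run of length $n$} consists of vectors $x_0,\dots,x_n,w_1,\dots,w_n$ in the unit ball of $\mathbb R^k$ such that, for $1\leq i\leq n$,
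\begin{enumerate}
\item[(R1)] $t_i>\epsilon$;
\item[(R2)] $w_i\cdot x_j\geq t_i-\sigma$ for all $j<i$;
\item[(R3)] $w_i\cdot x_i\leq\eta$, and $w_i\cdot x_i\leq w_i\cdot x_j+\eta$ for all $0\leq j\leq n$.
\end{enumerate}
The counted iterations of Algorithm~\ref{alg} form a run. Indeed, (R2) is the solver's guarantee, and (R3) compares $\pi^{(i)}$ with $\pi_E$ and with $\pi^{(j)}$. Let $N_k(\epsilon,\sigma,\eta)$ be the greatest length of a run in $\mathbb R^k$.

Conversely, every run with $\eta=0$ is an execution with exact planning and estimation. Take one state, one action for each $x_j$, and an expert action with $x_E=0$. Choose a vector $b$ with $|x_j(l)|\leq b(l)$ for all $j,l$, and give the action with vector $x$ the features
\begin{equation}\label{eq:realize}
\phi=\alpha(b-x).
\end{equation}
Then $\mu_E-\mu=Dx$ with $D=\alpha/(1-\gamma)$. The choice $b=(1,\dots,1)$, $\alpha=1/(2\sqrt k)$ always gives $\phi\in[0,1]^k$ and $\|\phi\|\leq1$.

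\subsection{Related work}
\citet{AN} proved an iteration bound for an exact SVM solver, and \citet{AL} considered approximate subroutines. The latter also show that a solver error $\sigma$ moves the reward vector by at most $\sqrt{2\sigma/t_i}$. Combined with the classical analysis of \citet{Gilbert}, this shows that a small enough multiple of $\epsilon^3$ is a sufficient accuracy. Our contributions are its necessity, the exact threshold, and the iteration counts on both sides.

With an exact solver, Algorithm~\ref{alg} is the fully corrective Frank--Wolfe method \citep{Holloway} for a nearest point problem. \citet{Jaggi} analyses Frank--Wolfe methods with inexact linear subproblems and gradients. \citet{LJ} allow inexact corrections that make at least the progress of a line search. A bound on the margin error gives no such progress. Lower bounds for related methods with exact subproblems appear in \citet{SZV} and \citet{Halbey}. The example of Nemirovski and Nesterov for Kelley's method \citep[Section~3.3.2]{Nesterov} uses ties in the master problem to visit many points of a sphere. Our stalling example is in the same spirit, with solver error in place of ties. We know of no earlier tight bounds in terms of the error of the SVM solver.

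Our upper bound borrows three ideas. Lemma~\ref{lem:packing} adapts the packing argument of \citet{Dudley} and \citet{BI}, using the parametrization of \citet{Minty}. Lemma~\ref{lem:rank} is a volume-doubling argument, as used for barycentric spanners \citep{AK}. Following the heaviest member of a basis is reminiscent of the simplex analyses of \citet{Ye} and \citet{KM}.

\section{The accuracy threshold}\label{sec:threshold}
In this section $\eta=0$. For $\epsilon\leq t\leq1$, define
\[
\sigma^*(t)=t\big(1-\sqrt{1-t^2}\big),\qquad c=c(t)=1-\frac\sigma t,\qquad s=s(t)=\sqrt{1-c^2}.
\]
Here $s$ is the sine of the largest angle by which (R2) can let $w_i$ deviate from $q_i$ at margin $t$. The function $\sigma^*$ is increasing, and $s(t)-t$ has the same sign as $\sigma-\sigma^*(t)$.

\subsection{Convergence below the threshold}
Assume $\sigma<\sigma^*(\epsilon)$, so that $s<t$ on $[\epsilon,1]$. Define $F(t)>0$ by
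\begin{equation}\label{eq:F}
\frac1{F(t)^2}=\frac1{t^2}+\frac{(1-s/t)^2}{c^2}.
\end{equation}
Let $\tau_1=1$, and let $\tau_{i+1}=F(\tau_i)$ as long as $\tau_i>\epsilon$.

\begin{lemma}[Per-iteration improvement]\label{lem:step}
The function $F$ is nondecreasing on $[\epsilon,1]$, and every run satisfies $t_{i+1}\leq F(t_i)$. Hence $t_i\leq\tau_i$ throughout the run.
\end{lemma}
\begin{proof}
Let $Q_t(\lambda)=(1-\lambda)^2t^2+2\lambda(1-\lambda)st+\lambda^2$. This quadratic is minimized at
\[
\lambda_t=\frac{t(t-s)}{1-2st+t^2}\in[0,1],\qquad\text{where}\qquad Q_t(\lambda_t)=\frac{t^2c^2}{c^2+(t-s)^2}=F(t)^2.
\]
Since $st=\sqrt{2\sigma t-\sigma^2}$ is nondecreasing in $t$, so is $Q_t(\lambda)$ for each $\lambda\in[0,1]$. Thus $F$ is nondecreasing.

Let $t=t_i$ and $w=w_i/\|w_i\|$. Averaging (R2) gives $w\cdot q_i\geq c$, so the component of $q_i$ orthogonal to $w$ has norm at most $s$. As $w\cdot x_i\leq0$, we get $q_i\cdot x_i\leq s$. Therefore
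\[
t_{i+1}^2\leq\|(1-\lambda_t)p_i+\lambda_tx_i\|^2\leq Q_t(\lambda_t).
\]
The last claim follows by induction from $t_1\leq1$.
\end{proof}

The next lemma shows that equality can hold in all iterations at once.

\begin{lemma}\label{lem:tight}
If $\tau_n>\epsilon$, then there is a run of length $n$ in $\mathbb R^{n+1}$ with $t_i=\tau_i$ for all $i$.
\end{lemma}
\begin{proof}
Let $f_0,\dots,f_n$ be orthonormal and let $x_0=f_0$. With $s_i=s(\tau_i)$ and $c_i=c(\tau_i)$, set
\[
x_i=s_iq_i+c_if_i,\qquad w_i=c_iq_i-s_if_i.
\]
These are unit vectors, because $q_i$ lies in the span of $f_0,\dots,f_{i-1}$.

We claim that $t_i=\tau_i$ and $q_i\cdot x_j=\tau_i$ for all $j<i$. This holds for $i=1$. Assume it for $i$, and let $p=(1-\lambda_{\tau_i})p_i+\lambda_{\tau_i}x_i$. This is the point of least norm on the line through $p_i$ and $x_i$. Hence $\|p\|=\tau_{i+1}$ and $p\cdot p_i=p\cdot x_i=\|p\|^2$. For $j<i$ we have $p_i\cdot x_j=\tau_i^2$ and $x_i\cdot x_j=s_i\tau_i$. So $p\cdot x_j$ does not depend on $j<i$, and it equals $p\cdot p_i$. Thus $p\cdot x_j=\|p\|^2$ for all $j\leq i$, which gives $p=p_{i+1}$ and proves the claim.

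Now (R1) holds, and (R2) holds because $w_i\cdot x_j=c_i\tau_i=\tau_i-\sigma$ for $j<i$. Moreover $w_i\cdot x_i=0$. For $j>i$ we have $w_i\cdot x_j=s_j\,w_i\cdot q_j$. This is nonnegative by induction on $j$, since $q_j$ is a nonnegative combination of $x_0,\dots,x_{j-1}$. This proves (R3).
\end{proof}

\subsection{Stalling above the threshold}
When $s>t$, every suitable spherical code gives a run that makes no progress.

\begin{lemma}[Stalling]\label{lem:stall}
Let $t>\epsilon$ satisfy $s=s(t)>t$, and put $\zeta=1-t/s$. Let $f_1,\dots,f_n\in\mathbb R^{k-1}$ be unit vectors with $f_i\cdot f_j<\zeta$ for $i\neq j$. Then there is a run of length $n$ in $\mathbb R^k$ with $t_i=t$ for all $i$. For $k\geq3$, such vectors exist
\begin{enumerate}
\item[(a)] with $n=\lfloor\exp(\zeta^2(k-1)/4)\rfloor$ and all entries equal to $\pm1/\sqrt{k-1}$;
\item[(b)] with $n\geq(s/(2t))^{(k-2)/2}$.
\end{enumerate}
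\end{lemma}
\begin{proof}
For a sufficiently small $\xi>0$, set
\[
x_0=(t,0),\qquad x_i=(s-\xi,\,-cf_i),\qquad w_i=(c,\,sf_i).
\]
Every $x_j$ has first entry at least $t$, so $p_i=x_0$ and $t_i=t$. We have $w_i\cdot x_0=ct=t-\sigma$ and $w_i\cdot x_i=-c\xi<0$. For $j\notin\{0,i\}$,
\[
w_i\cdot x_j=sc\,(1-f_i\cdot f_j)-c\xi\geq ct.
\]
This proves (R1)--(R3).

For (a), choose the signs independently at random. By Hoeffding's inequality, a given pair has $f_i\cdot f_j\geq\zeta$ with probability at most $\exp(-\zeta^2(k-1)/2)$. A union bound over fewer than $n^2/2$ pairs completes the argument.

For (b), take a maximal family. The caps $\{f:f\cdot f_i\geq\zeta\}$ then cover the unit sphere of $\mathbb R^{k-1}$. Each has normalized measure at most $(1-\zeta^2)^{(k-2)/2}\leq(2t/s)^{(k-2)/2}$.
\end{proof}

In the corresponding MDP, each planning problem has a unique optimal action. The expert is the unique optimal policy for the reward vector $(1,0,\dots,0)$. An exact solver would return this vector at once, so the whole delay is due to the solver's error.

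\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\beta=\sigma/\sigma^*(\epsilon)$.
\begin{enumerate}
\item[(a)] If $\beta<1$, then $\max_kN_k(\epsilon,\sigma,0)$ equals the number $n^*$ of indices $i$ with $\tau_i>\epsilon$, and
\[
\frac1{11\,\epsilon^2(1-\beta)}\leq n^*\leq1+\frac{36}{\epsilon^2(1-\beta)}.
\]
\item[(b)] If $\beta>1$, then $N_k(\epsilon,\sigma,0)\geq\lfloor\exp(\kappa(k-1))\rfloor$ for all $k\geq3$, where $\kappa>0$ depends only on $\epsilon$ and $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (b), choose $t\in(\epsilon,1)$ with $\sigma^*(t)<\sigma$ and apply Lemma~\ref{lem:stall}(a).

The equality in (a) follows from Lemmas~\ref{lem:step} and~\ref{lem:tight}. It remains to estimate $n^*$. Write $\sigma^*=\sigma^*(\epsilon)$ and note that $\sigma^*(2\epsilon-\sigma^*)=\epsilon^4$. For $t\in[\epsilon,1]$,
\[
\frac{s^2}{t^2}=\frac{\sigma(2t-\sigma)}{t^4}=AB,\qquad A=\frac{\sigma(2\epsilon-\sigma)}{\sigma^*(2\epsilon-\sigma^*)},\qquad B=\frac{2t-\sigma}{2\epsilon-\sigma}\cdot\frac{\epsilon^4}{t^4}.
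\]
The number $1-A=(1-\beta)(2\epsilon-\sigma-\sigma^*)/(2\epsilon-\sigma^*)$ lies in $[(1-\beta)/2,\,1-\beta]$. Also $(\epsilon/t)^3\leq B\leq(\epsilon/t)^2$, so $1-B\in[z,3z/2]$ for $z=1-\epsilon^2/t^2$. With $v=1-\beta+z$, it follows that
\[
v/3\leq1-s^2/t^2\leq3v/2.
\]
Let $v_i=2-\beta-\epsilon^2/\tau_i^2$. By Equation~\eqref{eq:F} and $c^2\geq1-\epsilon^2$, whenever $\tau_i>\epsilon$ we have
\[
\epsilon^2v_i^2/36\leq v_i-v_{i+1}\leq3\epsilon^2v_i^2.
\]
Since $v_i\leq2$, this gives $v_{i+1}\geq5v_i/8$. Hence $1/v_i$ grows by between $\epsilon^2/36$ and $5\epsilon^2$ in each step. It starts at a positive value of at most $\frac{16}{31}(1-\beta)^{-1}$, and $\tau_i>\epsilon$ holds exactly when $1/v_i<(1-\beta)^{-1}$. Both bounds follow.
\end{proof}

A dimension-free bound also holds for small $\eta>0$. By (R2), $\|w_i-q_i\|\leq\sqrt{2\sigma/\epsilon}$. So if $\eta+\sqrt{2\sigma/\epsilon}\leq(1-\delta)\epsilon$ with $\delta>0$, then $q_i\cdot x_i\leq(1-\delta)\epsilon$. The computation in Lemma~\ref{lem:step}, with this number in place of $s$, gives $t_{i+1}^{-2}\geq t_i^{-2}+\delta^2$. Hence $N_k\leq1+(\delta\epsilon)^{-2}$.

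We now return to the original units and apply these results to the accuracies used by \citet{AL}. The accuracy in (a) is the one chosen in their Section~4.2. The accuracy in (c) is the one in their Algorithms~2 and~3.

\begin{corollary}\label{cor}
Let $k\geq3$, $\gamma\in[0,1)$ and $\epsilon\leq1/40$. Consider MDPs with $\phi\in[0,1]^k$ and $\|\phi\|\leq1$, and let planning and estimation be exact.
\begin{enumerate}
\item[(a)] If $\eS\leq(1-\gamma)^2\epsilon^3/8$, the margin is at most $\epsilon$ after $O((1-\gamma)^{-2}\epsilon^{-2})$ iterations.
\item[(b)] If $\eS\geq5(1-\gamma)^2\epsilon^3$, the margin can exceed $\epsilon$ for $\lfloor\exp((k-1)/3600)\rfloor$ iterations.
\item[(c)] If $\eS=\epsilon/3$, the margin can equal $3\epsilon$ for $\lfloor\exp((k-1)/16)\rfloor$ iterations.
\end{enumerate}
\end{corollary}
\begin{proof}
Feature expectations are nonnegative vectors of norm at most $1/(1-\gamma)$, so we may take $D=\sqrt2/(1-\gamma)$. Since $\eS^*\geq\epsilon^3/(2D^2)$, part (a) is Theorem~\ref{thm:threshold}(a) with $\beta\leq1/2$.

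The runs of Lemma~\ref{lem:stall}(a) are realized by Equation~\eqref{eq:realize} with $\alpha=1/3$ and $b=(1,1/\sqrt{k-1},\dots,1/\sqrt{k-1})$. These features are admissible, and $D=1/(3(1-\gamma))$. Put $\epsilon'=\epsilon/D\leq3/40$. For (b), take $\sigma=5\epsilon'^3/9$ and $t=1.01\epsilon'$. Then $s^2/t^2\geq1.075$ and $\zeta\geq1/30$. For (c), take $\sigma=\epsilon'/3$ and $t=3\epsilon'$. Then $s=\sqrt{17}/9$ and $\zeta\geq1/2$.
\end{proof}

\section{Iteration complexity above the threshold}\label{sec:fixed}
In this section $k\geq3$ is fixed, $\sigma>0$, and $\eta\leq\epsilon/3$. We show that Lemma~\ref{lem:stall}(b) is optimal up to a constant factor. We cut a run into polylogarithmically many intervals on which the margin hardly changes, and we bound each interval by a packing argument. We then show that only a few intervals can come close to this bound.

\subsection{Geometric lemmas}
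We use the following standard results.

\begin{fact}\label{fact}
(a) In a $d$-dimensional normed space, a ball of radius $r$ contains at most $(1+2r/\delta)^d$ points at pairwise distances at least $\delta$. (b) (Brunn) Among parallel hyperplane sections of an origin-symmetric convex body, the one through the origin has the largest volume.
\end{fact}

\begin{lemma}\label{lem:rank}
Let $K\geq1$ and $V\geq2$. Let $M$ be an $n\times n$ matrix of rank at most $d$ with entries in $[-V,V]$. Suppose that $M(i,i)=-1$, that $M(i,j)\geq0$ for $j<i$, and that $|M(i,j)|\leq K$ for $i\leq j$. Then $n=O_{d,K}(\log V)$.
\end{lemma}
\begin{proof}
We work in the span of the rows $v_1,\dots,v_n$, and may assume that its dimension is $d$. Let
\[
Z=\Co\{\pm v_1,\dots,\pm v_n\},\qquad Z_i=\Co\big(V^{-1}Z\cup\{\pm v_1,\dots,\pm v_i\}\big).
\]
The volumes of the $Z_i$ are nondecreasing and lie in $[V^{-d}\vol Z,\vol Z]$. So the indices split into at most $1+d\log V$ intervals, on each of which $\vol Z_i<2\vol Z_f$, where $f$ is the first index of the interval.

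Fix one interval, and use the norm whose unit ball is $Z_f$. Let $v_i$ have norm $\rho$. Choose a linear functional that is at most $1$ in absolute value on $Z_f$ and equals $\rho$ at $v_i$. Consider the section of $Z_f$ by its kernel. The double cone over this section with apexes $\pm v_i$ lies in $Z_i$, and by Fact~\ref{fact}(b) its volume is at least $(\rho/d)\vol Z_f$. Hence $\rho<2d$.

For $f\leq j<i$, the $j$-th coordinate is at most $K$ in absolute value on $Z_f$, and it is at least $1$ at $v_i-v_j$. So $v_i-v_j$ has norm at least $1/K$. By Fact~\ref{fact}(a), the interval has at most $(1+4dK)^d$ indices.
\end{proof}

The second lemma is a packing bound that improves when the points lie in a thin slab.

\begin{lemma}\label{lem:packing}
Let $d\geq2$, $K\geq1$ and $0<h\leq a\leq L$. Let $y_1,\dots,y_n\in\mathbb R^d$ have diameter at most $L$ and width at most $a$ in some direction. Suppose that vectors $x_j$ of norm at most $1$ satisfy
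\[
(y_i-y_j)\cdot x_j\geq h\quad\text{for }i>j,\qquad (y_i-y_j)\cdot x_j\geq-Kh\quad\text{for all }i,j.
\]
Then $n=O_{d,K}\big((L/h)^{(d-1)/2}(a/L)^{1/4}\big)$.
\end{lemma}
\begin{proof}
Choose coordinates so that the $y_i$ lie in $\prod_l[0,a_l]$, where $a_1=\dots=a_{d-1}=L$ and $a_d=a$. For $j<n$, the number $\rho_j=\max_la_l|x_j(l)|$ lies in $[h/d,L]$. Classify these indices by a maximizing coordinate $l^*$, by the sign of $x_j(l^*)$, and by the value $\rho\in\{2^mh/d:m\geq0\}$ with $\rho\leq\rho_j<2\rho$.

Fix a class. Put $\delta=h/\rho$, $Y_j(l)=y_j(l)/a_l$ and $X_j(l)=-a_lx_j(l)/\rho_j$. Then
\begin{equation}\label{eq:XY}
X_j\cdot(Y_j-Y_i)\geq\delta/2\quad\text{for }i>j,\qquad X_j\cdot(Y_j-Y_i)\geq-K\delta\quad\text{for all }i,j.
\end{equation}
The entry $X_j(l^*)$ is the same for all $j$ in the class, and $|X_j(l)|\leq b_l:=\min\{1,a_l/\rho\}$. Define $X_j',Y_j'\in\mathbb R^{d-1}$ by $X'_j(l)=X_j(l)/\sqrt{b_l}$ and $Y'_j(l)=\sqrt{b_l}\,Y_j(l)$ for $l\neq l^*$. This preserves the inner product of any difference of $X$'s with any difference of $Y$'s. In particular, Equation~\eqref{eq:XY} gives
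\[
(X_i'-X_j')\cdot(Y_i'-Y_j')\geq-2K\delta.
\]

The sums $X_j'+Y_j'$ lie in a box with sides $3\sqrt{b_l}$. Since $b_l/\delta=\min\{\rho,a_l\}/h\geq1/d$, this box is covered by
\begin{equation}\label{eq:cubes}
O\Big((\rho/h)^{(d-2)/2}\big(\min\{\rho,a\}/h\big)^{1/2}\Big)
\end{equation}
cubes of side $\sqrt\delta$. This includes the case $l^*=d$, in which $\rho\leq a$. If the sums for $i$ and $j$ lie in one cube, then
\[
\|X_i'-X_j'\|^2+\|Y_i'-Y_j'\|^2\leq(d+4K)\delta.
\]
So the indices of a cube split into $O(1)$ groups in which both the $X'_j$ and the $Y'_j$ have diameter at most $\sqrt\delta/2$.

Let $r$ be the last index of a group. For $j<i$ in the group, Equation~\eqref{eq:XY} gives $X_r\cdot(Y_j-Y_i)\geq\delta/2-\delta/4$ and $X_r\cdot(Y_j-Y_r)\leq K\delta$. Hence the group has at most $4K+1$ indices, and Equation~\eqref{eq:cubes} bounds the size of the class. Finally, use $\min\{\rho,a\}\leq\sqrt{\rho a}$ and sum the resulting geometric series over $\rho\leq L$.
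\end{proof}

\subsection{Decomposition of a run}
From now on, implied constants depend only on $k$. Fix a run, and define
\[
m_i=\min_{j<i}w_i\cdot x_j,\qquad g_i=m_i-w_i\cdot x_i,\qquad M(i,j)=\frac{w_i\cdot x_j-m_i}{g_i}.
\]
By (R1) and (R2), $m_i\geq2t_i/3\geq2\eta$. By (R3), $g_i\geq m_i/2\geq\eta$, and
\begin{equation}\label{eq:M}
M(i,i)=-1,\qquad M(i,j)\geq0\ \text{ for }j<i,\qquad M(i,j)\geq-2\ \text{ for all }j.
\end{equation}
The matrix $M$ has rank at most $k+1$. We rescale each $w_i$ to a unit vector, and rescale $m_i$ and $g_i$ with it. This leaves $M$ unchanged and preserves the inequalities
\[
t_i-\sigma\leq m_i\leq t_i,\qquad g_i\geq t_i/3.
\]

A \emph{phase} is the interval of indices with $T<t_i\leq2T$, for some $T\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$. Fix a phase and put
\[
\theta=\sqrt{\sigma/T}<1,\qquad R=\theta/T,\qquad\nu=(k-2)/2.
\]
For $b\leq i$ in the phase we have $w_i\cdot p_b\geq m_i$. Therefore
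\begin{equation}\label{eq:close}
w_i\cdot q_b\geq\frac13,\qquad\|w_i-q_b\|^2\leq\frac{2(t_b-t_i+\sigma)}T.
\end{equation}

The point $p_r$ is a convex combination of those $x_j$, $j<r$, that lie in the hyperplane $q_r\cdot x=t_r$. By Carath\'eodory's theorem, we can fix such a combination $p_r=\sum_{j<r}\lambda^r_jx_j$ with at most $k$ nonzero weights. For $i\leq r$ in the phase,
\begin{equation}\label{eq:weights}
\sum_j\lambda_j^rM(i,j)=\frac{w_i\cdot p_r-m_i}{g_i}\leq\frac\sigma{g_i}\leq3\theta^2.
\end{equation}

Call $j$ \emph{heavy at $r$} if $\lambda^r_j>\theta^2$. Let $I$ be an interval in the phase. Its \emph{depth} is the maximum, over $r\in I$, of the number of $j\in I$ that are heavy at $r$. An index $j\in I$ is a \emph{leader} of $I$ if, for some $r\in I$, it is heavy at $r$ and $\lambda_j^r$ is largest among the weights of the indices in $I$.

We build a tree whose root is the phase. An interval of depth zero is a \emph{leaf}. The children of any other interval are the maximal intervals that remain after its leaders are deleted. Every index of the phase is then a leader of some node or lies in a leaf.

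\begin{lemma}\label{lem:tree}
If $j$ is a leader of $I$, then $|M(i,j)|\leq2k+1$ for all $i\in I$ with $i\leq j$. The tree has height at most $k$, and it has $O(\log^k(1/\epsilon))$ leaders and leaves in total.
\end{lemma}
\begin{proof}
Let $r>j$ witness that $j$ is a leader, and consider Equation~\eqref{eq:weights}. The indices before $I$ contribute nonnegative terms. Each of the at most $k-1$ other indices of $I$ with nonzero weight contributes at least $-2\lambda_j^r$. Thus
\[
\lambda_j^rM(i,j)\leq3\theta^2+2(k-1)\lambda_j^r\leq(2k+1)\lambda_j^r,
\]
and $M(i,j)\geq-2$ by Equation~\eqref{eq:M}.

All rows of $M$ in the phase have entries of absolute value at most $6/T$. Applying Lemma~\ref{lem:rank} to the submatrix indexed by the leaders shows that each node has $O(\log(1/\epsilon))$ leaders, and hence that many children. Whenever some index of $I$ is heavy at $r\in I$, one such index is a leader. So a child has smaller depth than its parent, and the root has depth at most $k$.
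\end{proof}

\subsection{Counting the iterations}
Let $b\leq i$ lie in one leaf. Every index of the leaf has weight at most $\theta^2$ in $p_i$. By Equation~\eqref{eq:M}, $t_i\geq w_b\cdot p_i\geq m_b-2k\theta^2g_b$. Together with Equation~\eqref{eq:close}, this gives
\begin{equation}\label{eq:leaf}
t_b-t_i+\sigma=O(\sigma g_b/T),\qquad\|w_i-w_b\|=O\big(R\sqrt{g_bT}\big).
\end{equation}

Let $q$ be the exact SVM solution at the first index of the phase. Put $c_i=1/(w_i\cdot q)\in[1,3]$ and $y_i=c_iw_i$. The points $y_i$ lie in the hyperplane $y\cdot q=1$, and $\|y_i-y_j\|\leq12\|w_i-w_j\|$.

For $\Lambda\geq2$, the \emph{$\Lambda$-core} of a leaf is the set of its indices with $g_i\leq\Lambda T$. The leaf is \emph{$\Lambda$-fat} if its $\Lambda$-core is nonempty and the points $y_i$ of this core have width at least $\theta/\Lambda$ in every direction orthogonal to $q$. We first show that only fat leaves can be long.

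\begin{lemma}\label{lem:leaf}
Every leaf has $O((1+R)^\nu)$ indices. If $2\leq\Lambda\leq\sqrt R$ and the leaf is not $\Lambda$-fat, then it has $O(R^\nu\Lambda^{-1/4})$ indices.
\end{lemma}
\begin{proof}
Discard the last index of the leaf. Every other index $b$ satisfies
\[
g_b-2T\leq(w_{b+1}-w_b)\cdot x_b=O\big(R\sqrt{g_bT}\big),
\]
so $g_b=O((1+R)^2T)$. Group these indices by the value $g\in\{2^mT/3:m\geq0\}$ with $g<g_i\leq2g$. Split each group into $O(1)$ classes on which $c_im_i\in(0,6T]$ varies by at most $T/6\leq g/2$.

Within a class we have
\[
(y_i-y_j)\cdot x_j=(c_im_i-c_jm_j)+c_ig_iM(i,j)+c_jg_j.
\]
By Equation~\eqref{eq:M}, this is at least $g/2$ for $i>j$, and at least $-12g$ for all $i,j$. By Equation~\eqref{eq:leaf}, applied at the first index of the class, its points $y_i$ have diameter at most
\[
L_g=C(1+R)\sqrt{gT}.
\]
We choose the constant $C\geq2$ so large that $L_g\geq g$ for every group that occurs.

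Project the $x_j$ orthogonally to $q$, and apply Lemma~\ref{lem:packing} with $d=k-1$, $h=g/2$, $K=24$ and $a=L=L_g$. The group has $O((1+R)^\nu(T/g)^{\nu/2})$ indices. Summing over $g$ proves the first claim.

Now suppose that the leaf is not $\Lambda$-fat. The groups with $2g>\Lambda T$ contribute $O(R^\nu\Lambda^{-\nu/2})$ in total, and $\nu/2\geq1/4$. The other groups lie in the $\Lambda$-core. For them we may take $a=L_g/\Lambda$, because $a\geq\theta/\Lambda$ and $a/g\geq R\Lambda^{-3/2}\geq1$. This improves their bounds by the factor $\Lambda^{-1/4}$. The discarded index is absorbed, since $R^\nu\Lambda^{-1/4}\geq1$.
\end{proof}

Lemmas~\ref{lem:tree} and~\ref{lem:leaf} already give the right exponent. The next lemma removes the logarithmic factor, because its bound does not depend on $\epsilon$. The reason is that the solver has room in every direction only when $p_i$ is close to a single short vector $x_j$, and a run contains few such vectors.

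\begin{lemma}[Fat leaves are rare]\label{lem:fat}
For every $\Lambda\geq2$, the phase has $O(\log^k\Lambda)$ leaves that are $\Lambda$-fat.
\end{lemma}
\begin{proof}
We write fat and core for $\Lambda$-fat and $\Lambda$-core. The \emph{base} of a fat leaf is the first index of its core. For any $z\in\mathbb R^k$,
\begin{equation}\label{eq:fat}
|w_i\cdot z|\leq B\ \text{ on the core of a fat leaf}\quad\Longrightarrow\quad\|z\|=O(B\Lambda/\theta).
\end{equation}
Indeed, $|y_i\cdot z|\leq3B$ on the core. So the component $z'$ of $z$ orthogonal to $q$ has norm at most $6B\Lambda/\theta$, and $|q\cdot z|\leq3B+3\|z'\|$.

\emph{Step 1: the bases lie in $O(1)$ windows.} A \emph{window} is an interval of the phase on which the $w_i$ have diameter $O(\theta\Lambda^2)$. If $\theta\Lambda^2>1$, the whole phase is a window, so assume $\theta\Lambda^2\leq1$.

Let $b$ be the base of a fat leaf, and choose $j<b$ with $\lambda_j^b\geq1/k$. For $i$ in the core, Equation~\eqref{eq:leaf} gives
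\[
\sum_{l<b}\lambda_l^b(w_i\cdot x_l-m_i)=w_i\cdot p_b-m_i\leq t_b-t_i+\sigma=O(\sigma\Lambda).
\]
All terms on the left are nonnegative. Hence $|w_i\cdot(x_j-p_b)|=O(\sigma\Lambda)$. By Equation~\eqref{eq:fat} and $\sigma=T\theta^2$,
\[
\|x_j-p_b\|=O(T\theta\Lambda^2).
\]
In particular $\|x_j\|=O(T)$. The vectors found up to the end of the phase are at pairwise distances greater than $T/3$, because $w_i\cdot(x_l-x_i)\geq g_i$ for $l<i$. By Fact~\ref{fact}(a), there are only $O(1)$ possibilities for $j$.

Since $x_j-p_b$ is orthogonal to $p_b$, the base $b$ belongs to the set of indices $i$ of the phase with
\[
0\leq\|x_j\|^2-t_i^2\leq C'T^2\theta^2\Lambda^4,
\]
for a suitable constant $C'$. This set is an interval on which $t_i$ varies by $O(\sigma\Lambda^4)$. By Equation~\eqref{eq:close}, it is a window.

\emph{Step 2: a node has $O(\log\Lambda)$ children that contain a fat leaf.} Fix a node $I$ and one of the windows $W$. Suppose that $r\geq2$ children of $I$ contain a fat leaf whose base is in $W$. Between each two consecutive such children, pick a leader of $I$. These $r-1$ leaders lie in $W$, since $W$ is an interval.

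Consider the fat leaf in the first of these children, with base $b\in W$. It precedes each chosen leader $l$. So Lemma~\ref{lem:tree} gives, on its core,
\[
|w_i\cdot x_l|\leq m_i+(2k+1)g_i=O(\Lambda T).
\]
By Equation~\eqref{eq:fat}, $\|x_l\|=O(\Lambda^2T/\theta)$. For every $i\in W$ it follows that
\[
|w_i\cdot x_l|\leq|w_b\cdot x_l|+\|w_i-w_b\|\,\|x_l\|=O(\Lambda^4T),
\]
and so $|M(i,l)|=O(\Lambda^4)$. Lemma~\ref{lem:rank}, applied to the chosen leaders with $V=O(\Lambda^4)$, gives $r=O(\log\Lambda)$. Summing over the windows completes Step~2.

The lemma follows because the tree has height at most $k$.
\end{proof}

We can now prove the tight bound.

\begin{theorem}[Iteration complexity above the threshold]\label{thm:fixed}
Let $k\geq3$, $0<\epsilon\leq1/4$, $0<\sigma\leq\epsilon/3$, $0\leq\eta\leq\epsilon/3$ and $\Delta=\sigma/\epsilon^3$. Then
\[
(\Delta/4)^{\frac{k-2}4}\ \leq\ N_k(\epsilon,\sigma,\eta)\ \leq\ O_k\Big(\Delta^{\frac{k-2}4}+(1+\Delta)^{\frac{k-2}4-\frac1{16}}\log^{k+1}(1/\epsilon)\Big).
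\]
In particular, $N_k(\epsilon,\sigma,\eta)=\Theta_k(\Delta^{(k-2)/4})$ whenever $\Delta\geq\log^{16(k+1)}(1/\epsilon)$. The lower bound is attained on a one-state MDP with exact planning and estimation.
\end{theorem}
\begin{proof}
A run of length one always exists, so for the lower bound we may assume $\Delta\geq4$. Take $t=1.1\epsilon$. Then $s^2=(\sigma/t)(2-\sigma/t)\geq5\sigma/(3t)$, so $(s/(2t))^2\geq\Delta/4\geq1$. Lemma~\ref{lem:stall}(b) gives the bound, and Equation~\eqref{eq:realize} gives the MDP.

For the upper bound, consider one phase. If $R<4$, it has $O(\log^k(1/\epsilon))$ indices by Lemmas~\ref{lem:tree} and~\ref{lem:leaf}. Otherwise, let $J\geq1$ be the largest integer with $2^J\leq\sqrt R$. We count the indices in leaves using Lemmas~\ref{lem:tree}, \ref{lem:leaf} and~\ref{lem:fat}.
\begin{enumerate}
\item There are $O(1)$ leaves that are $2$-fat. Each has $O(R^\nu)$ indices.
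\item For $1\leq j<J$, there are $O((j+1)^k)$ leaves that are $2^{j+1}$-fat but not $2^j$-fat. Each has $O(R^\nu2^{-j/4})$ indices.
\item There are $O(\log^k(1/\epsilon))$ leaves that are not $2^J$-fat. Each has $O(R^{\nu-1/8})$ indices.
\end{enumerate}
The series $\sum_j(j+1)^k2^{-j/4}$ converges. Adding the leaders, we find that every phase has
\[
O\big(R^\nu+(1+R)^{\nu-1/8}\log^k(1/\epsilon)\big)
\]
indices. The phase with $T=2^m\epsilon$ has $R=8^{-m/2}\sqrt\Delta$, and there are $O(\log(1/\epsilon))$ phases. The first terms form a geometric series with sum $O(\Delta^{\nu/2})$. Each second term is $O((1+\Delta)^{\nu/2-1/16}\log^k(1/\epsilon))$. Since $\nu/2=(k-2)/4$, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The subroutines of max-margin apprenticeship learning tolerate very different errors. Planning and mean estimation may err by a constant fraction of $\epsilon$. The SVM solver must have error below about $\epsilon^3/(2D^2)$, or else the worst-case number of iterations is exponential in the number of features. We located this threshold exactly and found the exact worst case below it. For fixed $k$, we found the worst case above it up to a constant factor, except when $\Delta$ is polylogarithmic, where our bounds differ by a polylogarithmic factor.

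Our lower bounds concern what the solver's guarantee permits. They do not show that the particular solvers of \citet{CHW} and \citet{LCW} return the worst permitted answers. They also do not apply to methods without an SVM step, such as the projection method of \citet{AN}. They do show that the exponent $24$ in the quantum algorithm of \citet{AL} cannot be lowered just by asking a black-box solver for less accuracy.

Two questions remain. The first is whether the randomness inside these solvers protects them from stalling at accuracy $\Theta(\epsilon)$. The second is how fast $N_k$ grows with $k$ exactly at the threshold, where Theorem~\ref{thm:threshold}(a) shows that it is unbounded.

\end{document}
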